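\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rk}{\operatorname{rk}}

\title{Minimal realizations of continuous-time tanh networks with binary input: NP-hardness and non-uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies minimal realizations by continuous-time recurrent neural networks (RNNs) $\dot x=\overrightarrow{\sigma}(Ax+Bu)$, $y=Cx$, whose input takes values in a fixed finite set with at least two elements. The activation function must satisfy a symmetry and independence assumption, which holds for tanh, the logistic function, arctan, erf, softplus, SiLU and GELU. We embed discrete tomography into the minimal realization problem. For each weighted point set we construct an input-output map whose least RNN dimension is, up to an explicit additive term, the least number of points with the same X-rays. The lower bound applies to every RNN with the given activation, whatever its weights and initial state. It follows that, for rational data and an unrestricted number of outputs, deciding minimality is coNP-hard. It is also NP-hard to estimate the least dimension of an RNN equivalent to a given $n$-dimensional one within an additive error $n^{1/2-\varepsilon}$. Moreover, some input-output map has a continuum of minimal realizations, no two of which are related by any transformation of the state.
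\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) is a state-space model, and compressing it without changing its behavior is a minimal realization problem. For linear systems this problem is completely understood \cite{Kailath}. Minimality is decided by rank tests, a minimal realization is computed in polynomial time, and any two minimal realizations differ by a change of coordinates. Rank characterizations and isomorphism theorems are also known for analytic and rational systems \cite{Sus77,NvS}.

Defourneau and Petreczky \cite{DP} proposed to develop such a theory for continuous-time RNNs. Two of their three guiding questions concern minimality and algorithms. They can be put as follows.
\begin{enumerate}
\item Which RNNs are minimal, and can one pass from one minimal realization to another by a transformation?
\item Can realizations be produced by a provably correct procedure?
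\end{enumerate}
Working with a finite set of input values, they embedded RNNs into rational systems and obtained sufficient conditions for minimality. These results were extended to gated architectures in \cite{GDHP}. Necessary and sufficient conditions, uniqueness and minimization were left open.

We show that in this setting the linear theory has no counterpart. Fix a finite input set with at least two elements, for instance $\{0,1\}$. Fix also an activation function satisfying Assumption \ref{ass:H} below, for instance $\tanh$. The number of outputs is not restricted.
\begin{itemize}
\item We determine the least RNN dimension for a family of input-output maps. Up to an explicit term, it is the optimal value of a problem of discrete tomography (Theorem \ref{thm:main}).
\item For rational input values and weights, we prove that deciding minimality is coNP-hard. Estimating the least dimension within $n^{1/2-\varepsilon}$, where $n$ is the dimension of the given RNN, is NP-hard (Theorem \ref{thm:hard}). Thus minimality has no efficiently checkable certificate unless $\mathrm{NP}=\mathrm{coNP}$.
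\item We construct a one-parameter family of minimal realizations of a single input-output map, such that the state of no member is a function of the state of another (Theorem \ref{thm:nonunique}).
\end{itemize}

The main difficulty is the lower bound. A competing network may use feedback and arbitrary real weights. With finitely many input values, its neurons may also satisfy identities along trajectories that are false on the ambient space; see Example \ref{ex:identity}. We deal with this by a subnetwork that turns the finite-valued input into a signal with many independent derivatives. For any competitor with few additional neurons, this signal acts as a freely chosen control.

As far as we know, these results are new. Albertini and Sontag \cite{AS} proved uniqueness up to permutations and sign changes when the input ranges over $\R^m$ and the weights satisfy non-degeneracy conditions. Feedforward networks are treated in \cite{Sus92,ASM,VB}. For discrete-time ReLU language models, minimization is undecidable, by a simulation of Turing machines \cite{Chen}. Hardness results for training, such as \cite{Sima}, use growing sets of input values, whereas here that set is fixed.

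Several ingredients of the proofs come from other subjects. Point sets with equal X-rays are classical in discrete tomography \cite{HK}, where reconstruction problems are often NP-hard \cite{GGP}. Our combinatorial reduction is close to the reductions for couplings with prescribed marginals in \cite{KSS}. The exchange argument at the start of the lower bound is analogous to one used for tensor rank \cite{Hastad}. Counting the rank increments of successive derivatives is a standard device of non-linear control \cite{DGM}.

Section \ref{sect:def} contains the definitions and the known results we use. Section \ref{sect:embed} states the embedding theorem. Section \ref{sect:hard} applies it to the complexity of minimality, and Section \ref{sect:unique} to uniqueness. The proofs are given in full in the Appendix.

\section{Basic definitions}\label{sect:def}

\subsection{Preliminaries}

Let $\{f_\alpha\}$ be a family of complete analytic vector fields on $\R^n$. The \emph{reachable set} of a point is obtained by following these fields successively for non-negative times. The \emph{orbit} $\Orb$ of the point is obtained by allowing all real times. We use the following facts \cite[Chapters 5 and 8]{AgS}.
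\begin{itemize}
\item[(O1)] $\Orb$ is a connected immersed analytic submanifold. Its tangent spaces are spanned by the $f_\alpha$ and their iterated Lie brackets.
\item[(O2)] The reachable set has non-empty interior in $\Orb$. Hence an analytic function that vanishes on the reachable set vanishes on $\Orb$.
\end{itemize}
Since brackets project to brackets, (O1) has the following consequence.
\begin{itemize}
\item[(O3)] If some of the coordinates obey a closed subsystem all of whose orbits are open, then the projection of $\Orb$ onto these coordinates is a submersion.
\end{itemize}

For a family of vectors indexed by a finite set $T$, let $\rk T'$ be the rank of the subfamily indexed by $T'\subseteq T$. Edmonds' base packing theorem \cite{Edmonds} states that the family contains $R$ pairwise disjoint bases of its span if and only if
\begin{equation}\label{eq:edmonds}
|T\setminus T'|\ \ge\ R\,(\rk T-\rk T')\quad\text{for all } T'\subseteq T .
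\end{equation}

The problem \textsc{Exact Cover} asks whether some subfamily of given non-zero vectors $v_1,\ldots,v_N\in\{0,1\}^d$ sums to the all-ones vector $\mathbf 1$. It is NP-complete \cite{Karp}. A sum of such vectors that equals $\mathbf 1$ cannot contain a repeated term.

\subsection{Recurrent neural networks}

We use the model and the notion of minimality of \cite{DP}. Fix a globally Lipschitz function $\sigma:\R\to\R$ and a set $\U\subseteq\R^m$. Inputs are right-continuous piecewise-constant functions from $[0,+\infty[$ to $\U$.

\begin{Definition}
An \emph{RNN of dimension $n$} is a system
\begin{equation}\label{eq:rnn}
\dot x=\overrightarrow{\sigma}(Ax+Bu),\quad x(0)=x_0\in\R^n,\quad y=Cx,
\end{equation}
where $A,B,C$ are real matrices and $\overrightarrow{\sigma}$ applies $\sigma$ to each coordinate. It \emph{realizes} the input-output map $p:u\mapsto y$.
\end{Definition}

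\begin{Definition}[Minimality]
The \emph{order} $\ord(p)$ is the least dimension of an RNN with activation $\sigma$ that realizes $p$. An RNN is \emph{minimal} if its dimension is the order of its input-output map.
\end{Definition}

\subsection{Configurations and their X-rays}

Let $\Aff$ be the space of functions $\U\to\R$ of the form $\phi(u)=b^Tu+c$. We call its elements \emph{points}.

\begin{Definition}
A \emph{configuration} with weights in $\R^d$ is a finitely supported function $W:\Aff\to\R^d$. The number of points in its support is denoted by $|W|$. Its \emph{X-ray} at $\alpha\in\U$ is the $\R^d$-valued measure
\[
X_\alpha W=\sum_{\phi}W(\phi)\,\delta_{\phi(\alpha)}
\]
on $\R$. We put $XW=(X_\alpha W)_{\alpha\in\U}$ and
\[
\tau(W)=\min\{\,|W'| \;:\; XW'=XW\,\}.
\]
\end{Definition}

For $m=1$, a configuration is a weighted set of points $(b,c)$ in the plane. Its X-ray at $\alpha$ records the total weight on each line $\alpha b+c=\mathrm{const}$.

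\begin{Notation}
We write $[\phi]$ for the scalar configuration with weight $1$ at $\phi$ and weight $0$ elsewhere.
\end{Notation}

\section{Embedding of discrete tomography into minimal realization}\label{sect:embed}

From now on $\U$ has at least two elements and $\sigma$ satisfies the following assumption. It is a version of the independence property of \cite{ASM}.

\begin{Assumption}\label{ass:H}
The function $\sigma$ is analytic and globally Lipschitz, and $\sigma''$ is even or odd. The functions $z\mapsto\sigma''(az+b)$, indexed by $a>0$ and $b\in\R$, are linearly independent.
\end{Assumption}

\begin{Example}
Let $S(z)=1/(1+e^{-z})$. Assumption \ref{ass:H} holds for $\tanh$, $S$, $\arctan$, the softplus $\log(1+e^z)$ and the SiLU $zS(z)$. Only independence needs an argument. In each case $\sigma''$ is meromorphic, with all its poles on the imaginary axis. Let $i\rho$ be its lowest pole in the upper half-plane. In a non-trivial linear combination, choose a term with the largest $a$. Its pole $(i\rho-b)/a$ is a pole of no other term, so the combination is not zero.

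The assumption also holds for $\operatorname{erf}$ and for the GELU $\frac z2(1+\operatorname{erf}(z/\sqrt2))$. Here $\sigma''$ is a polynomial times a Gaussian, and distinct pairs $(a,b)$ give distinct rates of decay as $z\to+\infty$.
\end{Example}

\begin{Remark}\label{rem:indep}
Assumption \ref{ass:H} implies that $1$, $z$ and the translates $\sigma(z+b)$ are linearly independent. It also implies that $\sigma',\sigma'',\sigma''',\ldots$ are linearly independent. Otherwise all translates of $\sigma''$ would solve one linear differential equation with constant coefficients, and would span a finite-dimensional space.
\end{Remark}

Fix $\lambda\in\Aff$ such that $\sigma\circ\lambda$ is not constant on $\U$. If $\U\subset\mathbb Q^m$, choose $\lambda$ with rational coefficients.

\begin{Definition}\label{def:net}
Let $W$ be a configuration with support $\{\phi_1,\ldots,\phi_k\}$, and let $M\ge1$. The network $\Sigma_M(W)$ consists of the \emph{generator}
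\begin{equation}\label{eq:gen}
\begin{aligned}
\dot s&=\sigma(\lambda(u)), & \dot{\bar s}&=\sigma(\lambda(u)),\\
\dot\xi_a&=\sigma(s+a), & \dot\eta_a&=\sigma(\xi_a),\qquad a=1,\ldots,M,
\end{aligned}
\end{equation}
and of the $k$ neurons
\begin{equation}\label{eq:top}
\dot w_j=\sigma\big(z+\phi_j(u)\big),\qquad z=\eta_1+\cdots+\eta_M .
\end{equation}
Initially $\bar s=1$ and all other states are $0$. The outputs are the $2M+2$ states of the generator and the vector $\sum_jW(\phi_j)w_j\in\R^d$. We denote the input-output map by $p_{M,W}$.
\end{Definition}

Since $\bar s-s=1$ at all times, each constant $c$ inside $\sigma$ can be written as $c(\bar s-s)$. Thus $\Sigma_M(W)$ is an RNN of the form \eqref{eq:rnn}, of dimension $2M+2+|W|$. When $u=\alpha$, its last $d$ outputs have the derivative
\begin{equation}\label{eq:F}
F_\alpha(z)=\sum_\phi W(\phi)\,\sigma\big(z+\phi(\alpha)\big),
\end{equation}
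which depends on $W$ only through $X_\alpha W$. Configurations with the same X-rays therefore give the same input-output map. Our main theorem says that, for $M$ large enough, no other way of saving neurons does better.

\begin{Theorem}[Embedding theorem]\label{thm:main}
Let $\sigma$ satisfy Assumption \ref{ass:H} and let $|\U|\ge2$. Let $W$ be a configuration with weights in $\R^d$, and let $M\ge(\tau(W)+1)(\tau(W)+d)$. Then
\[
\ord(p_{M,W})=2M+2+\tau(W).
\]
\end{Theorem}

The next example shows why the independence of the translates of $\sigma$ does not by itself give such a lower bound.

\begin{Example}\label{ex:identity}
If $e^{2b}=\cosh 2c$, then
\begin{multline*}
\tanh(t+c)+\tanh(t-c)\\
=2\tanh\Big(t+\frac12\log\frac{\cosh(t-b)}{\cosh(t+b)}\Big),
\end{multline*}
because both sides equal $2\sinh 2t/(\cosh 2t+\cosh 2c)$. The functions $\log\cosh(t\pm b)$ are integrals of $\tanh(t\pm b)$, so they are states of neurons. A network that already contains these two neurons and a clock can therefore replace the two neurons on the left by a single one.
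\end{Example}

The generator rules out savings of this kind. The proof of Theorem \ref{thm:main} rests on three lemmas. The first describes the orbits of our networks.

\begin{Lemma}[Accessibility]\label{lem:access}
All orbits of the subsystems $(s,\xi)$ and $(s,\xi,\eta)$ of \eqref{eq:gen} are open. If $X[\phi_1],\ldots,X[\phi_k]$ are linearly independent, the same holds for the system \eqref{eq:gen}--\eqref{eq:top} in the variables $(s,\xi,\eta,w)$.
\end{Lemma}

The second lemma says that any small collection of linear combinations of the $\sigma(\xi_a)$ that involves all of them has a part with many independent derivatives.

\begin{Lemma}[Independent derivatives]\label{lem:rank}
Let $c_1,\ldots,c_M\in\R^h$ be non-zero, let $R\ge1$ and $M\ge Rh$, and let $\alpha\in\U$. Put
\[
D=\sigma(\lambda(\alpha))\,\partial_s+\sum_a\sigma(s+a)\,\partial_{\xi_a}.
\]
There is a non-empty set $T\subseteq\{1,\ldots,M\}$ with the following property. Let
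\[
V=\operatorname{span}\{c_a:a\in T\},\qquad E=\sum_{a\in T}\sigma(\xi_a)c_a .
\]
Then the Jacobian of $(E,DE,\ldots,D^{R-1}E)$ with respect to $(\xi_a)_{a\in T}$ has rank $R\dim V$ on a dense open set of points $(s,\xi)$.
\end{Lemma}

The third lemma does not involve neural networks. It says that a signal with enough independent derivatives acts like a control.

\begin{Lemma}[Signals as controls]\label{lem:control}
Let $D$ be an analytic vector field on a connected analytic manifold $\Orb$, and let $V$ be a finite-dimensional vector space. Let $\theta:\Orb\to\R^q$ and $E:\Orb\to V$ be analytic maps such that
\[
D\theta=g(\theta)+\pi E
\]
for a function $g$ and a linear map $\pi:V\to\R^q$. Assume that, for some $R\ge1$, the map $(\theta,E,DE,\ldots,D^{R-1}E)$ has rank greater than $q+R\dim V-R$ at some point. Then there is a pair $(\theta^*,E^*)$ such that, for every $v\in V$, the image of $(\theta,E)$ contains $(\theta^*+t\pi v,E^*)$ for all small real $t$.
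\end{Lemma}

\section{Application of the embedding theorem: complexity of minimality}\label{sect:hard}

If $\U=\R^m$, a suitable single X-ray separates the points of $W$, so $\tau(W)=|W|$. For a finite input set this fails.

\begin{Notation}\label{not:cube}
Let $\U=\{\alpha_0,\ldots,\alpha_K\}$ with $K\ge1$. Choose a linear form $\ell$ with integer coefficients and an integer $Q$ such that $1\le|\ell(\alpha_i)-\ell(\alpha_{i'})|\le Q-1$ whenever $i\ne i'$. Put
\begin{align*}
\omega_i(u)&=Q^i\big(\ell(u)-\ell(\alpha_i)\big),\quad i=1,\ldots,K,\\
\mu(u)&=Q^{K+1}\big(\ell(u)-\ell(\alpha_0)\big).
\end{align*}
For an integer $j$ and a set $I\subseteq\{1,\ldots,K\}$, put $\phi_{j,I}=j\mu+\sum_{i\in I}\omega_i$, and
\[
P_j^{+}=\sum_{|I|\text{ even}}[\phi_{j,I}],\qquad
P_j^{-}=\sum_{|I|\text{ odd}}[\phi_{j,I}].
\]
\end{Notation}

The pairs $P_j^\pm$ are switching components in the sense of discrete tomography \cite{HK}.

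\begin{Lemma}\label{lem:cube}
With this notation, the following statements hold.
\begin{enumerate}
\item $\phi_{j,I}(\alpha_0)=\phi_{j',I'}(\alpha_0)$ if and only if $I=I'$.
\item For $i\ge1$, $\phi_{j,I}(\alpha_i)=\phi_{j',I'}(\alpha_i)$ if and only if $j=j'$ and $I\setminus\{i\}=I'\setminus\{i\}$.
\item The X-rays of $P_j^+-P_j^-$ at $\alpha_1,\ldots,\alpha_K$ vanish. Its X-ray at $\alpha_0$ is non-zero and does not depend on $j$.
\end{enumerate}
\end{Lemma}

The choice between $P_j^+$ and $P_j^-$ is a binary variable, and the X-rays reveal only a weighted sum of these variables. Combining this with Theorem \ref{thm:main} gives the following result.

\begin{Theorem}[Hardness of minimality]\label{thm:hard}
Fix a function $\sigma$ satisfying Assumption \ref{ass:H} and a finite set $\U\subset\mathbb Q^m$ with $|\U|\ge2$. An instance is an RNN \eqref{eq:rnn} with rational $A,B,C,x_0$, of any dimension $n$ and with any number of outputs.
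\begin{enumerate}
\item Deciding whether the RNN is minimal is coNP-hard.
\item For every fixed $\varepsilon>0$, computing the order of its input-output map within an additive error $n^{1/2-\varepsilon}$ is NP-hard.
\end{enumerate}
\end{Theorem}

\begin{Remark}
By the first statement, unless $\mathrm{NP}=\mathrm{coNP}$, no condition with certificates checkable in polynomial time is both necessary and sufficient for minimality. This includes every rank test on a rational matrix computable in polynomial time. By the second statement, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm turns every RNN into an equivalent minimal one. The weights in the reduction have polynomially bounded numerators and bounded denominators, so the hardness is not caused by numerical precision.
\end{Remark}

\section{Non-uniqueness of minimal RNNs}\label{sect:unique}

We use a very permissive notion of transformation.

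\begin{Definition}
Let $\Sigma$ and $\Sigma'$ be RNNs with states $x$ and $x'$. A \emph{state transformation} from $\Sigma$ to $\Sigma'$ is a map $\Psi$ such that $x'(t)=\Psi(x(t))$ for every common input and every $t\ge0$. It need not be linear, continuous or invertible.
\end{Definition}

\begin{Theorem}[No isomorphism theorem]\label{thm:nonunique}
Let $\sigma$ satisfy Assumption \ref{ass:H}, and let $\U$ be finite with $|\U|\ge2$. There is a multi-output input-output map with a family $\Sigma^r$, $r\in\R$, of minimal realizations such that, for $r\ne r'$, there is no state transformation from $\Sigma^r$ to $\Sigma^{r'}$. The weights of $\Sigma^r$ are affine functions of $r$.
\end{Theorem}

\begin{Example}
Let $\sigma=\tanh$, $\U=\{0,1\}$, $\lambda(u)=u$ and $W^r=[ru]-[ru+1-u]$. For every $r$ we have $F_0(z)=\tanh z-\tanh(z+1)$ and $F_1=0$. The X-ray at $0$ has two atoms, so $\tau(W^r)=2$. By Theorem \ref{thm:main}, the networks $\Sigma_9(W^r)$ are minimal realizations, of dimension $22$, of one input-output map. The proof of Theorem \ref{thm:nonunique} shows that no two of them are related by a state transformation.

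This is consistent with the uniqueness theorem for analytic systems \cite{Sus77}. Only $w_1-w_2$ is observable, and the networks have a common quotient of smaller dimension. That quotient is not an RNN.
\end{Example}

\section{Conclusions}

For a finite input set with at least two elements and an activation satisfying Assumption \ref{ass:H}, minimal realization of multi-output continuous-time RNNs contains a problem of discrete tomography. As a result, minimization is NP-hard, and minimal realizations need not be related by any state transformation. Efficient minimality tests and isomorphism theorems in this setting therefore need restrictions on the networks, the former unless $\mathrm P=\mathrm{NP}$.

These are worst-case statements about exact realization. Our lower bound uses the fact that the generator is observed, so it does not settle the complexity for a fixed number of outputs. It also does not cover networks without input, or the ReLU activation. We do not know whether the minimization problem belongs to NP.

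\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:access}]
Let $f_\alpha$ be the vector fields of the subsystem $(s,\xi)$ or $(s,\xi,\eta)$. A difference of two of them is a non-zero constant multiple of $\partial_s$. Repeated brackets with $\partial_s$ give the fields $\sum_a\sigma^{(r)}(s+a)\partial_{\xi_a}$, $r\ge1$. At every point these fields span all the $\partial_{\xi_a}$. Otherwise a non-trivial combination of the analytic functions $\sigma(\cdot+a)$ would be constant, contrary to Remark \ref{rem:indep}. Hence $\partial_s$ and all $\partial_{\xi_a}$ are tangent to every orbit. This settles the first subsystem.

In the second subsystem, repeated brackets of $f_\alpha$ with $\partial_{\xi_a}$ give the tangent fields $\sigma^{(r)}(\xi_a)\partial_{\eta_a}$, $r\ge1$. At each point one of them is non-zero. So its orbits are open too.

Now let $\Orb$ be an orbit in the variables $(s,\xi,\eta,w)$. By (O3), its projection to $(s,\xi,\eta)$ is a submersion. The flows commute with translations of $w$, so the space $\{v\in\R^k:(0,v)\in T_o\Orb\}$ is the same for all $o\in\Orb$. Suppose that it is not $\R^k$, and let $\gamma\ne0$ be orthogonal to it. Then locally on $\Orb$ we have $\gamma^Tw=P(s,\xi,\eta)$, where $P$ is analytic on an open box.

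Put $\Phi_\alpha(z)=\sum_j\gamma_j\sigma(z+\phi_j(\alpha))$. Differentiating along the vector field of the input value $\alpha$ gives
\begin{multline}\label{eq:pde}
\sigma(\lambda(\alpha))\,\partial_sP+\sum_a\sigma(s+a)\,\partial_{\xi_a}P\\
+\sum_a\sigma(\xi_a)\,\partial_{\eta_a}P=\Phi_\alpha(z).
\end{multline}
Subtracting two of these equations shows that $\partial_sP$ is a function $H(z)$. So $P=sH(z)+P_0(\xi,\eta)$. Insert this into \eqref{eq:pde}, and compare the coefficients of the independent functions $s$ and $\sigma(s+a)$. We obtain $H'(z)\sum_a\sigma(\xi_a)=0$ and $\partial_{\xi_a}P_0=0$. Thus $H$ is constant and $P_0$ depends only on $\eta$.

Comparing the coefficients of the $\sigma(\xi_a)$ now gives $\partial_{\eta_a}P_0=0$. Therefore every $\Phi_\alpha$ is constant. By Remark \ref{rem:indep} this means $\sum_j\gamma_jX[\phi_j]=0$, a contradiction.
\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:rank}]
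Choose a non-empty set $T$ that maximizes the ratio $\beta=|T|/\rk T$. Then $\beta\ge M/h\ge R$. For $T'\subseteq T$ we have $|T'|\le\beta\rk T'$, and hence $|T\setminus T'|\ge\beta(\rk T-\rk T')$. By \eqref{eq:edmonds}, $T$ contains disjoint sets $T_1,\ldots,T_R$, each of which indexes a basis of $V$.

Column $a$ of the Jacobian is $\nu_a\otimes c_a\in\R^R\otimes V$, where
\[
\nu_a(s,\xi_a)=\big(\partial_{\xi_a}D^r\sigma(\xi_a)\big)_{r=0}^{R-1}.
\]
By induction on $r$, entry $r$ of $\nu_a$ is $\sigma(s+a)^r\sigma^{(r+1)}(\xi_a)$ plus a combination of $\sigma'(\xi_a),\ldots,\sigma^{(r)}(\xi_a)$ whose coefficients depend only on $s$. Fix $s$ such that $\sigma(s+a)\ne0$ for all $a$. By Remark \ref{rem:indep}, the entries of $\nu_a$ are linearly independent functions of $\xi_a$. So the values of $\nu_a$ span $\R^R$.

Consider the square determinant formed by the columns with $a\in T_1\cup\cdots\cup T_R$. It is a multilinear function of the vectors $\nu_a$. This multilinear function is not zero: if $\nu_a$ is the $r$-th unit vector for all $a\in T_r$, the matrix is block diagonal with invertible blocks. The $\xi_a$ can be chosen independently, and the values of each $\nu_a$ span $\R^R$. Hence the determinant is non-zero for some $\xi$. Being analytic, it is non-zero on a dense open set.
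\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:control}]
Put $\rho=\dim V$, $\Theta_0=\theta$ and $\Theta_{r+1}=(\Theta_r,D^rE)$. Let $\kappa_r$ be the maximal rank of $\Theta_r$. By analyticity, there is a point $o$ at which $\Theta_0,\ldots,\Theta_R$ all have their maximal ranks.

We have $\kappa_0\le q$, $\kappa_R>q+R(\rho-1)$ and $\kappa_{r+1}\le\kappa_r+\rho$. So for some $r<R$,
\begin{equation}\label{eq:full}
\kappa_{r+1}=\kappa_r+\rho .
\end{equation}
Take the least such $r$. By the constant rank theorem, $\Theta_r$ maps a neighborhood of $o$ submersively onto a submanifold $Y$ of dimension $\kappa_r$. By \eqref{eq:full}, $\Theta_{r+1}$ is a submersion into $Y\times V$ near $o$. The image of that neighborhood therefore contains an open product neighborhood $Y'\times V'$ of $\Theta_{r+1}(o)$.

At each point of the neighborhood, the vector $D\Theta_r$ is tangent to $Y$ at the value of $\Theta_r$. It has the form
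\[
D\Theta_r=g_r(\Theta_r)+\iota_r(D^rE)
\]
for a function $g_r$. Here $\iota_0=\pi$, and for $r\ge1$ the map $\iota_r$ is the inclusion of $V$ as the last block. Thus $g_r(y)+\iota_re\in T_yY$ for all $y\in Y'$ and $e\in V'$. Taking differences in $e$ gives
\begin{equation}\label{eq:tangent}
\iota_rV\subseteq T_yY\quad\text{for all }y\in Y'.
\end{equation}

Suppose that $r\ge1$. Then \eqref{eq:tangent} says that the image of $d\Theta_r$ at $o$ contains the whole last block. Hence $\kappa_r=\kappa_{r-1}+\rho$, which contradicts the choice of $r$.

So $r=0$, and each constant vector field $\pi v$ is tangent to $Y'$. Put $(\theta^*,E^*)=\Theta_1(o)$. The integral curve $\theta^*+t\pi v$ stays in $Y'$ for small $t$, and $Y'\times\{E^*\}$ lies in the image of $(\theta,E)$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\tau=\tau(W)$. If $XW'=XW$ and $|W'|=\tau$, then $\Sigma_M(W')$ realizes $p_{M,W}$. This gives the upper bound. For the lower bound, suppose that an RNN \eqref{eq:rnn} of dimension $n<2M+2+\tau$ realizes $p_{M,W}$.

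\emph{Step 1: exchange.} Regard its states $x_1,\ldots,x_n$ as real functions of the input and of time. Their linear span contains the outputs, and in particular the $2M+2$ states of the generator. These states are linearly independent, because $\bar s-s=1$ and the reachable set of $(s,\xi,\eta)$ has interior points, by Lemma \ref{lem:access} and (O2).

Complete them to a basis of the span by some of the $x_l$. After renumbering, these are $x_1,\ldots,x_k$, where
\begin{equation}\label{eq:k}
0\le k\le n-2M-2<\tau .
\end{equation}
For $l=1,\ldots,k$ put $\zeta_l=(Ax)_l$ and $\psi_l(u)=(Bu)_l$, so that $\dot x_l=\sigma(\zeta_l+\psi_l(u))$. Put also $\zeta_0=z$ and $\zeta=(\zeta_0,\ldots,\zeta_k)$.

Each $\zeta_l$ is a linear combination of the basis functions. Differentiating these combinations gives
\begin{equation}\label{eq:zeta}
\dot\zeta=\sum_{a=1}^M\sigma(\xi_a)\,c_a'+G_u(s,\zeta).
\end{equation}
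Here each $G_\alpha$ is analytic and globally Lipschitz. The vectors $c_a'\in\R^{k+1}$ are constant, and each has zeroth entry $1$.

The last $d$ outputs are also linear combinations of the basis functions. The input can be switched to any $\alpha\in\U$ at any time. Taking right derivatives at such a time gives
\begin{multline}\label{eq:rel}
F_\alpha(\zeta_0)=\sum_{l=1}^k\gamma_l\,\sigma\big(\zeta_l+\psi_l(\alpha)\big)\\
+\sum_{a=1}^M\sigma(\xi_a)\,c_a''+H_\alpha(s).
\end{multline}
The vectors $\gamma_l,c_a''\in\R^d$ are constant and do not depend on $\alpha$, and $H_\alpha$ is analytic.

Equations \eqref{eq:gen} and \eqref{eq:zeta} form a closed system in $(s,\xi,\zeta)$. Let $\Orb$ be the orbit of its initial state. For every $\alpha$, identity \eqref{eq:rel} holds on the reachable set. By (O2), it holds on $\Orb$.

\emph{Step 2: a line along which \eqref{eq:rel} holds.} Put $R=\tau+1$ and $c_a=(c_a',c_a'')\in\R^{k+1+d}$. These vectors are non-zero, and $M\ge R(k+1+d)$ by \eqref{eq:k}. Fix one input value, and let $D$ be the corresponding vector field on $\Orb$. On functions of $(s,\xi)$ it acts as in Lemma \ref{lem:rank}. Take $T$, $V$ and $E$ from that lemma, and put
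\[
\theta=\big(s,(\xi_a)_{a\notin T},\zeta\big)\in\R^q .
\]
Then $D\theta=g(\theta)+\pi E$ for an analytic function $g$, where $\pi(c',c'')=(0,0,c')$.

By Lemma \ref{lem:access} and (O3), the map $(s,\xi)$ is a submersion on $\Orb$, so its image is open. By Lemma \ref{lem:rank}, the map
\[
\big(s,(\xi_a)_{a\notin T},E,DE,\ldots,D^{R-1}E\big)
\]
therefore has full rank $q-(k+1)+R\dim V$ at some point of $\Orb$. Since $k+1<R$, the hypothesis of Lemma \ref{lem:control} is satisfied.

Choose $a\in T$, write $c_a'=(1,h_1,\ldots,h_k)$, and apply Lemma \ref{lem:control} with $v=c_a$. Both sides of \eqref{eq:rel} are functions of $(\theta,E)$. Hence \eqref{eq:rel} holds at $(\theta^*+t\pi c_a,E^*)$ for all small $t$ and all $\alpha$. Only $\zeta$ varies along this segment, so
\[
F_\alpha(\zeta_0^*+t)-\sum_{l=1}^k\gamma_l\,\sigma\big(\zeta_l^*+h_lt+\psi_l(\alpha)\big)
\]
does not depend on $t$.

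\emph{Step 3: reading off a configuration.} Put $\chi_l=\psi_l+\zeta_l^*-h_l\zeta_0^*\in\Aff$. Differentiate the last expression twice and substitute $z=\zeta_0^*+t$. By analyticity, for all $z\in\R$ and all $\alpha\in\U$,
\[
\sum_\phi W(\phi)\,\sigma''\big(z+\phi(\alpha)\big)
=\sum_{l=1}^kh_l^2\gamma_l\,\sigma''\big(h_lz+\chi_l(\alpha)\big).
\]
The terms with $h_l=0$ vanish. If $h_l<0$, replace $(h_l,\chi_l)$ by $(-h_l,-\chi_l)$, and change the sign of $\gamma_l$ if $\sigma''$ is odd. This leaves the term unchanged for every $\alpha$.

By Assumption \ref{ass:H}, we may now compare the coefficients of each function $\sigma''(z+b)$. This shows that the configuration
\[
W'=\sum_{l\,:\,h_l=1}\gamma_l[\chi_l]
\]
satisfies $X_\alpha W'=X_\alpha W$ for every $\alpha$. Therefore $\tau\le|W'|\le k$, which contradicts \eqref{eq:k}.
\end{proof}

\bigskip

\begin{proof}[Proof of Lemma \ref{lem:cube}]
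For any $\alpha\in\U$, the definitions express $\phi_{j,I}(\alpha)-\phi_{j',I'}(\alpha)$ as a sum $\sum_{e=1}^{K+1}t_eQ^e$. Each $t_e$ is zero or has absolute value at least $1$, and $|t_e|\le Q-1$ for $e\le K$. The highest non-zero term of such a sum exceeds the sum of the others in absolute value. So the sum vanishes only if all $t_e$ vanish.

On $\U$, the function $\omega_i$ vanishes only at $\alpha_i$, and $\mu$ vanishes only at $\alpha_0$. The first two statements follow. For the third, adding $i$ to $I$ or removing it changes the parity of $|I|$ and preserves the value at $\alpha_i$. Hence the X-ray at $\alpha_i$ cancels. The claim about $\alpha_0$ follows from the first statement.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $v_1,\ldots,v_N\in\{0,1\}^d$ be an instance of \textsc{Exact Cover}. Put $k_0=N2^{K-1}$ and
\[
W=\sum_{j=1}^Nv_jP_j^-+\mathbf 1\,(P_0^+-P_0^-).
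\]
Then $|W|=k_0+2^K$. Lemma \ref{lem:cube} gives three facts.
\begin{itemize}
\item[(a)] $X_{\alpha_1}W$ has exactly $k_0$ atoms, and the mass of each is one of the $v_j$. None of them is located at a value $\phi_{0,I}(\alpha_1)$.
\item[(b)] $X_{\alpha_0}W$ has an atom of mass $\mathbf 1$ at $0$, and $\phi_{0,I}(\alpha_0)\ne0$ for $I\ne\emptyset$.
\item[(c)] If $\sum_{j\in J}v_j=\mathbf 1$, then
\[
W_J=\sum_{j\in J}v_jP_j^++\sum_{j\notin J}v_jP_j^-
\]
has $k_0$ points, and $XW_J=XW$.
\end{itemize}
For (c), note that $W_J-W$ is the sum over $j\in J$ of the configurations $v_j\big((P_j^+-P_j^-)-(P_0^+-P_0^-)\big)$, whose X-rays vanish.

\emph{First statement.} Form $\widetilde W$ by appending to $W$ the $2^K-1$ scalar coordinates $[\phi_{0,I}]$, $I\ne\emptyset$. The support is unchanged. We claim that $\tau(\widetilde W)<|\widetilde W|$ if and only if an exact cover exists.

If $J$ is an exact cover, append the same coordinates to $W_J$. This gives a configuration with $k_0+2^K-1$ points and the X-rays of $\widetilde W$.

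Conversely, suppose that a configuration with at most $k_0+2^K-1$ points has the X-rays of $\widetilde W$. Let $\mathcal L$ be the span of the vectors $X[\phi]$, where $\phi$ runs over its support. The space $\mathcal L$ contains each coordinate of $XW$. It also contains the $2^K-1$ vectors $X[\phi_{0,I}]$, $I\ne\emptyset$, which are independent by the first statement of Lemma \ref{lem:cube}. Complete them to a basis of $\mathcal L$ by at most $k_0$ of the vectors $X[\phi]$.

Expanding $XW$ in this basis gives a configuration $W'$ with $XW'=XW$. It is supported on the points $\phi_{0,I}$, $I\ne\emptyset$, and on at most $k_0$ further points. By (a), evaluation at $\alpha_1$ maps the further points bijectively onto the atoms of $X_{\alpha_1}W$. So the weight of each further point is one of the $v_j$. By (b), $\mathbf 1$ is a sum of weights of further points. This is an exact cover, and the claim is proved.

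Take $M=(|\widetilde W|+1)(|\widetilde W|+d+2^K-1)$. By Theorem \ref{thm:main}, $\Sigma_M(\widetilde W)$ is minimal if and only if there is no exact cover. Since $\U$ is fixed, this RNN has rational weights and is computed in polynomial time.

\emph{Second statement.} Choose an integer $Q'=O(N)$ larger than $2|\phi(\alpha)|$ for all $\phi$ in the support of $W$ and all $\alpha\in\U$. Let $W^{(L)}$ be the sum of the $L$ copies of $W$ obtained by adding the constants $0,Q',\ldots,(L-1)Q'$ to all its points. At each $\alpha$, the X-rays of different copies have disjoint supports. If an exact cover exists, then $\tau(W^{(L)})\le Lk_0$ by (c).

Suppose that there is no exact cover. Let $W'$ have the X-rays of $W^{(L)}$, and write $|W'|=Lk_0+e$. Each of the $Lk_0$ atoms of the X-ray at $\alpha_1$ receives at least one point of $W'$. So at most $e$ atoms receive more than one. Call a point \emph{good} if it is the only point received by one of these atoms. There are at least $Lk_0-e$ good points, and hence at most $2e$ other points.

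The weight of a good point is one of the $v_j$. By (b), the X-ray at $\alpha_0$ has atoms of mass $\mathbf 1$ at $L$ distinct positions. As there is no exact cover, each of them receives a point that is not good. Thus $2e\ge L$, and $\tau(W^{(L)})\ge Lk_0+L/2$.

Take $M=(|W^{(L)}|+1)(|W^{(L)}|+d)$. The RNN $\Sigma_M(W^{(L)})$ has dimension $n=O(L^2(N+d)^2)$. By Theorem \ref{thm:main}, the order of its input-output map is at most $2M+2+Lk_0$ if an exact cover exists. Otherwise it is at least $2M+2+Lk_0+L/2$.

We may assume $\varepsilon<1/2$. Take $L=(N+d)^c$ for a fixed integer $c>1/(2\varepsilon)$. Then $2n^{1/2-\varepsilon}<L/2$ for all large instances. An estimate of the order within $n^{1/2-\varepsilon}$ therefore decides \textsc{Exact Cover}.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{thm:nonunique}]
Use Notation \ref{not:cube}. Among the scalar configurations with the X-rays of $P_0^+-P_0^-$, let $W$ be one with the fewest points. By Lemma \ref{lem:cube}, it is not zero.

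Let $W^r$ be obtained by adding $r\mu$ to every point of $W$. This translates the X-ray at $\alpha$ by $r\mu(\alpha)$. The X-ray at $\alpha_0$ is unchanged because $\mu(\alpha_0)=0$, and the other X-rays are zero. Hence $XW^r=XW$. Put $M=(|W|+1)^2$. By Theorem \ref{thm:main}, the networks $\Sigma^r=\Sigma_M(W^r)$ are minimal realizations of $p_{M,W}$. Their weights are affine in $r$.

Let $r\ne r'$, and let $\phi_1,\ldots,\phi_k$ be the points of $W^r$. The vectors $X[\phi_j]$ are independent, since a dependence would allow one point to be removed. The values at $\alpha_1$ of the points of $W^{r'}$ form a non-trivial translate of the finite set $\{\phi_j(\alpha_1)\}$. So $W^{r'}$ has a point $\phi_{k+1}$ whose value at $\alpha_1$ lies outside that set. Then $X[\phi_1],\ldots,X[\phi_{k+1}]$ are independent.

By Lemma \ref{lem:access} and (O2), the reachable set of $(s,\xi,\eta,w_1,\ldots,w_{k+1})$ has interior points. It thus contains two states that differ only in $w_{k+1}$. The inputs leading to these states drive $\Sigma^r$ to the same state, but they drive $\Sigma^{r'}$ to different states. So there is no state transformation from $\Sigma^r$ to $\Sigma^{r'}$.
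\end{proof}

\end{document}
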